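# A Short Proof of Borwein's Norm Duality Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a sublinear mapping between real normed spaces, the outer norm equals the inner norm of either adjoint. If the graph is closed and the target space is complete, the inner norm also equals the outer norm of either adjoint. We derive both halves of this theorem of Borwein from one lemma, obtained by applying the Hahn-Banach theorem to an explicit function on the product space. The lemma gives the first half directly and reduces the second to a telescoping sum. The proof uses no semicontinuity, inverse mappings, polar sets or separation theorem.

**Key words:** convex process, sublinear mapping, adjoint, norm duality, Hahn-Banach theorem.

**AMS Subject Classification:** 49J53, 47H04, 46A22.

The duality between the inner and outer norms of convex processes is due to Borwein [2, 3], whose proof rests on a Lagrange multiplier theorem for convex relations. Aragón Artacho [1] removed the completeness assumption on the domain space and gave a self-contained proof; see [5, Section 5C] for a textbook account. Proofs in Euclidean spaces can be found in [4, Theorem 5.4.10] and [8, Theorem 11.29].

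The proof in [1], which is the closest earlier work, has two stages. For the first half of the theorem, it builds a sublinear function from two auxiliary set-valued mappings, and uses inner semicontinuity to show that a linear minorant of this function is continuous. For the second half, it repeats the construction for the inverse mapping in order to estimate a polar set. It then applies a separation theorem to place a ball inside the closure of an inverse image, and removes the closure by an open mapping argument.

In this note we apply the Hahn-Banach theorem in the product space, to a function which is given by one formula and whose linear minorants are automatically continuous. Both components of a point in the graph of the adjoint are produced together, so the same lemma serves for both halves. In the second half, a suitable weight in the lemma gives one inequality that yields both the convergence of an iteration and the exact constant.

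The ingredients are classical. The auxiliary function is of the kind used to prove sandwich theorems of König type; see Simons [10, Theorem 4], from which the first half can also be deduced. The case of the lemma used for the second half is the dual formula for the distance to a convex cone (cf. [7, Section 5.13]). Weighted product metrics and descent inequalities are standard in metric regularity theory [6, Section 3.1], and successive approximation goes back to the open mapping theorem of Banach and Schauder. The contribution of this note is the shorter route through these ideas. The only result we use without proof is the Hahn-Banach theorem.

Let $X$ and $Y$ be real normed spaces with duals $X^*$ and $Y^*$, and write $\mathbb B$ for the closed unit ball of any of these spaces. A set-valued mapping $F:X\rightrightarrows Y$ is *sublinear*, or a *convex process*, if its graph
$$\operatorname{gph}F=\{(x,y)\mid y\in F(x)\}$$
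contains $(0,0)$ and is stable under addition and under multiplication by positive scalars. Its *outer* and *inner norms* are
$$\|F\|^+=\sup_{x\in\mathbb B}\ \sup_{y\in F(x)}\|y\|,\qquad \|F\|^-=\sup_{x\in\mathbb B}\ \inf_{y\in F(x)}\|y\|,$$
where $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Both lie in $[0,\infty]$, because $0\in F(0)$. The *upper* and *lower adjoints* $F^{*+},F^{*-}:Y^*\rightrightarrows X^*$ are the sublinear mappings given by
$$x^*\in F^{*+}(y^*)\iff \langle x^*,x\rangle\le\langle y^*,y\rangle\ \text{ for all }(x,y)\in\operatorname{gph}F,$$
$$x^*\in F^{*-}(y^*)\iff \langle x^*,x\rangle\ge\langle y^*,y\rangle\ \text{ for all }(x,y)\in\operatorname{gph}F.$$

We prove the theorem in the full generality of [1, Theorem 1]. In particular, $X$ need not be complete and the norms may be infinite.

**Theorem 1 (Norm Duality).** *Every sublinear mapping $F:X\rightrightarrows Y$ between real normed spaces satisfies*
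$$\|F\|^+=\|F^{*-}\|^-=\|F^{*+}\|^-.\tag{1}$$
*If, in addition, $Y$ is complete and $\operatorname{gph}F$ is closed, then*
$$\|F\|^-=\|F^{*-}\|^+=\|F^{*+}\|^+.\tag{2}$$

A real-valued function $p$ on a linear space is called *sublinear* if $p(z+z')\le p(z)+p(z')$ and $p(\lambda z)=\lambda p(z)$ for all $z,z'$ and all $\lambda\ge0$. We need the Hahn-Banach theorem in the following form.

**Theorem 2 (Hahn-Banach).** *If $p$ is a sublinear function on a real linear space $Z$ and $\bar z\in Z$, then some linear function $\ell:Z\to\mathbb R$ satisfies $\ell\le p$ and $\ell(\bar z)=p(\bar z)$.*

This is the extension theorem [9, Theorem 3.2] applied to $\lambda\bar z\mapsto\lambda p(\bar z)$ on $\mathbb R\bar z$, which is dominated by $p$ since $-p(\bar z)\le p(-\bar z)$. When $p$ is the norm of $Y$, it gives the usual formula $\|y\|=\sup_{y^*\in\mathbb B}\langle y^*,y\rangle$.

In the next lemma, $q$ will be a linear functional for the proof of (1) and the norm for the proof of (2).

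**Lemma 3.** *Let $F:X\rightrightarrows Y$ be sublinear, let $r\ge0$, and let $q:Y\to\mathbb R$ be a continuous sublinear function such that*
$$r\|u\|+q(v)\ge0\quad\text{for all }(u,v)\in\operatorname{gph}F.\tag{3}$$
*Then for every $\bar x\in X$ there are $y^*\in Y^*$ and $x^*\in F^{*+}(y^*)$ with*
$$\|x^*\|\le r,\qquad y^*\le q,\qquad \langle x^*,\bar x\rangle=\inf_{(u,v)\in\operatorname{gph}F}\big\{r\|\bar x-u\|+q(v)\big\}.$$

*Proof.* For $(x,y)\in X\times Y$, put
$$p(x,y):=\inf_{(u,v)\in\operatorname{gph}F}\big\{r\|x-u\|+q(y+v)\big\}.$$
The expression in braces is at least $r\|u\|-r\|x\|+q(v)-q(-y)$. Using (3) for the lower bound and $(u,v)=(0,0)$ for the upper bound, we get
$$-r\|x\|-q(-y)\le p(x,y)\le r\|x\|+q(y).\tag{4}$$
Thus $p$ is finite. It is sublinear, because the expression in braces is sublinear in $(x,y,u,v)$ and $\operatorname{gph}F$ is stable under sums and positive multiples.

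By Theorem 2, there is a linear function $\ell(x,y)=\langle x^*,x\rangle+\langle y^*,y\rangle$ with $\ell\le p$ and $\langle x^*,\bar x\rangle=p(\bar x,0)$. By (4), $x^*\le r\|\cdot\|$ and $y^*\le q$, so both functionals are continuous and $\|x^*\|\le r$. Finally, every $(u,v)\in\operatorname{gph}F$ satisfies
$$\langle x^*,u\rangle-\langle y^*,v\rangle\le p(u,-v)\le0,$$
which means that $x^*\in F^{*+}(y^*)$. $\square$

*Proof of Theorem 1.* Since $\operatorname{gph}F^{*-}=-\operatorname{gph}F^{*+}$, the two adjoints have the same inner norm and the same outer norm. It therefore suffices to consider $F^{*+}$.

STEP 1. If $x\in\mathbb B$, $y\in F(x)$, $y^*\in\mathbb B$ and $x^*\in F^{*+}(y^*)$, then
$$-\|x^*\|\le\langle x^*,x\rangle\le\langle y^*,y\rangle\le\|y\|.$$
In the inequality $-\langle y^*,y\rangle\le\|x^*\|$, take the infimum over $x^*$ and then the supremum over $y^*$, $y$ and $x$. In the inequality $\langle x^*,x\rangle\le\|y\|$, take the infimum over $y$ and then the supremum over $x$, $x^*$ and $y^*$. Empty values cause no difficulty, since $\inf\emptyset=\infty$. We obtain
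$$\|F\|^+\le\|F^{*+}\|^-\qquad\text{and}\qquad\|F^{*+}\|^+\le\|F\|^-.\tag{5}$$

STEP 2. To reverse the first inequality in (5), we may assume that $r:=\|F\|^+$ is finite. For $(u,v)\in\operatorname{gph}F$ we have $\|v/\lambda\|\le r$ whenever $\lambda>\|u\|$, so $\|v\|\le r\|u\|$. Hence (3) holds for every functional $q$ in the unit ball of $Y^*$.

Lemma 3, with $\bar x=0$, gives $y^*\le q$ and $x^*\in F^{*+}(y^*)$ with $\|x^*\|\le r$. As $y^*$ and $q$ are both linear, $y^*=q$. Thus $\|F^{*+}\|^-\le r$, and (1) is proved.

STEP 3. To reverse the second inequality in (5), we may assume that $\|F^{*+}\|^+$ is finite. Fix a real number $t>\|F^{*+}\|^+$. We claim that for every $x\in X$ there is $(u,v)\in\operatorname{gph}F$ with
$$2t\|x-u\|+\|v\|\le t\|x\|.\tag{6}$$
For $x=0$, take $(u,v)=(0,0)$. For $x\ne0$, apply Lemma 3 with $q=\|\cdot\|$, $r=2t$ and $\bar x=x$; condition (3) is then trivial. We get $y^*\in\mathbb B$ and $x^*\in F^{*+}(y^*)$ such that the infimum of the left side of (6) over $\operatorname{gph}F$ equals
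$$\langle x^*,x\rangle\le\|F^{*+}\|^+\|x\|<t\|x\|.$$
This proves the claim.

STEP 4. Now let $Y$ be complete and $\operatorname{gph}F$ closed, and take $x_0\in\mathbb B$. Given $x_n$, choose $(u_n,v_n)\in\operatorname{gph}F$ satisfying (6) for $x=x_n$, and set $x_{n+1}:=x_n-u_n$. By (6),
$$\|x_{n+1}\|\le\tfrac12\|x_n\|\qquad\text{and}\qquad\|v_n\|\le t\big(\|x_n\|-\|x_{n+1}\|\big).$$
The first inequality gives $x_n\to0$, that is, $\sum_n u_n=x_0$. The second telescopes to $\sum_n\|v_n\|\le t$, so $\sum_n v_n$ converges to some $y\in Y$ with $\|y\|\le t$. The partial sums of $\sum_n(u_n,v_n)$ lie in the closed set $\operatorname{gph}F$, and hence $y\in F(x_0)$. Thus $\|F\|^-\le t$, and letting $t$ decrease to $\|F^{*+}\|^+$ proves (2). $\square$

Completeness and closedness were used only in Step 4. In particular, the second inequality in (5), which is [1, Corollary 4], holds without them.

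The other sufficient conditions for (2) discussed in [1] also follow quickly. Part (a) below covers Borwein's condition of inner semicontinuity at $0$. Indeed, that condition makes $F(x)$ meet $\mathbb B$ for all $x$ near $0$, so that $\|F\|^-<\infty$. Part (b) is [1, Corollary 5] for complete $Y$, and we follow the argument given there.

**Corollary 4.** *Let $F:X\rightrightarrows Y$ be a sublinear mapping between real normed spaces, and let $\bar F$ be the mapping whose graph is the closure of $\operatorname{gph}F$. Then (2) holds in each of the following cases:*

*(a) $\|F\|^-<\infty$;*

*(b) $Y$ is complete, and either $\bar F(x)=\emptyset$ for some $x$, or $\bar F(x)=\operatorname{cl}F(x)$ for all $x\neq0$.*

*Proof.* Write $m(x):=\inf_{y\in F(x)}\|y\|$.

(a) Let $r:=\|F\|^-$, so that $m\le r\|\cdot\|$ by homogeneity. Fix $x\in\mathbb B$. For every $(u,v)\in\operatorname{gph}F$ we have $F(x-u)+v\subset F(x)$, and hence
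$$m(x)\le r\|x-u\|+\|v\|.$$
Lemma 3, with $q=\|\cdot\|$ and $\bar x=x$, now gives $y^*\in\mathbb B$ and $x^*\in F^{*+}(y^*)$ with $m(x)\le\langle x^*,x\rangle\le\|F^{*+}\|^+$. Together with (5), this proves (2).

(b) By continuity of the functionals, $F$ and $\bar F$ have the same adjoints. Theorem 1, applied to $\bar F$, yields
$$\|F^{*+}\|^+=\|\bar F\|^-\le\|F\|^-.$$
If $\bar F$ has an empty value, both inner norms are infinite. In the other case they are equal as well, because replacing $F$ by $\bar F$ does not change $m$. $\square$

Completeness of $Y$ is not listed in the statement of [1, Corollary 5], but it is used in its proof. It cannot be dropped from part (b) or from the second half of Theorem 1. In fact, the example with $c_{00}\subset c_0$ in [1] works for every incomplete normed space $Y$.

Let $X$ be the completion of $Y$, and let $\operatorname{gph}F=\{(y,y)\mid y\in Y\}$, a closed subspace of $X\times Y$. Since $F(x)=\emptyset$ for $x\in X\setminus Y$, we have $\|F\|^-=\infty$. On the other hand, $x^*\in F^{*+}(y^*)$ means that $x^*$ extends $y^*$, and then $\|x^*\|=\|y^*\|$ by density. Hence $\|F^{*+}\|^+\le1$, and (2) fails.
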